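\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\UU}{$(\cdot,\cdot)$-VMA}
\newcommand{\UM}{$(\cdot,m)$-VMA}
\newcommand{\CU}{$(C,\cdot)$-VMA}
\newcommand{\CM}{$(C,m)$-VMA}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\defn}[1]{\textit{\textbf{#1}}}

\begin{document}

\title{Additive Approximation of Power-efficient Virtual Machine Assignment:\\ A Capacity Threshold and Nearly Tight Running Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Virtual Machine Assignment (VMA) problem of cloud computing, virtual machines are placed on identical physical machines (PMs), and an active PM with load $x$ consumes power $x^\alpha+b$, for a fixed $\alpha>1$. We ask how close to the optimal power an efficient algorithm can get when the error may not grow with the number of PMs.

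For PMs of unbounded capacity, we reduce the total error to a $\delta$ fraction of the average power of a \emph{single} active PM in an optimal solution, in time $2^{\tO(1/\delta)}$ times a polynomial. When the number of PMs is limited, this exponent is nearly optimal under the Exponential Time Hypothesis. Under the same hypothesis, this answers a question of Chen, Tao and Verschae on $\ell_q$-norm load balancing.

For an unlimited supply of PMs of capacity $C$, with $b$ and $C$ fixed, we find a threshold. If a PM spends less power per unit of load at load $2C/3$ than at load $C$, then for every fixed $\delta>0$ additive error $(1+\delta)b$ is achievable in polynomial time, and $(1-\delta)b$ is NP-hard. If it spends more, a recent hardness result for bin packing rules out every constant error unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\keywords{Cloud computing, load balancing, bin packing, additive approximation, geometry of numbers.}

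\section{Introduction}

A cloud provider rents out \defn{virtual machines (VMs)} and runs them on its own \defn{physical machines (PMs)}. The electricity that this takes depends on which VMs share a PM. The usual policy, consolidation, treats the choice as bin packing and switches on as few PMs as it can. Arjona Aroca, Fern\'andez Anta, Mosteiro, Thraves and Wang~\cite{source} pointed out that a server draws a fixed idle power plus a term that is superlinear in its load, so a full server need not be an efficient one. They formalized this as the \defn{Virtual Machine Assignment (VMA)} problem, and argued that bin packing is the wrong model for it.

Approximation ratios hardly tell the two problems apart. Both are strongly NP-hard, and on large instances both can be approximated within $1+\epsilon$. In a data center with $m$ active PMs, however, that ratio allows the power of $\epsilon m$ PMs to be wasted. A finer question is whether the waste can be bounded independently of the size of the data center. For bin packing the answer was recently shown to be negative, unless $\mathrm{P}=\mathrm{NP}$~\cite{openai,doronarad}.

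In this work, we answer that question for VMA. Without capacities, the total waste can be made an arbitrarily small fraction of the power of one PM. With capacities and an unlimited supply of PMs, the answer depends on a single comparison. If a two-thirds full PM is more efficient than a full one, the limit of polynomial-time algorithms is the idle power of one PM. If it is less efficient, the hardness of bin packing carries over. The case of equality is left open.

\medskip\noindent\textbf{Roadmap.} The rest of this section gives the definitions, the earlier work and a summary of results. Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:round} develops a rounding method for smooth cost functions, and Section~\ref{sec:offline} proves the lower and upper bounds for VMA. Section~\ref{sec:disc} comments on what the results mean for real servers.

\subsection{Problem Definition}

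We use the notation of~\cite{source}. The input is a set $D$ of $n$ VMs with positive rational loads $\ell(d)$. For $A\subseteq D$, let $\ell(A)$ be its total load. Let $f(0)=0$ and $f(x)=x^\alpha+b$ for $x>0$, where $\alpha>1$ and $b>0$. We look for a partition $\pi=\{A_1,A_2,\ldots\}$ of $D$ that minimizes
\[
P(\pi)=\sum_i f(\ell(A_i)).
\]
In \CM{} there are at most $m$ parts, each of load at most $C$. A dot in place of $C$ or $m$ removes that restriction. We write $P^*$ for the optimal power and $m^*$ for the number of active PMs in an optimal solution. An algorithm has \defn{additive error} $E$ if it always returns a feasible $\pi$ with $P(\pi)\le P^*+E$.

By \defn{load balancing} we mean minimizing $\sum_{i=1}^m\ell(A_i)^\alpha$ on $m$ PMs, and we denote its optimum by $\OPT$.

The exponent $\alpha$ is a fixed rational number throughout. For \CU{}, the parameters $b$ and $C$ are fixed too. Hidden constants may depend on the fixed parameters. We write $\poly$ for a polynomial in the input length whose degree does not depend on the accuracy $\delta\in(0,1/2]$, and $\tO(z)$ for $O(z\log^{10}(2+z))$. All algorithms are deterministic.

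\subsection{Related Work}

We first review approximation results for VMA and load balancing, then those for bin packing, and finally the sources of our techniques.

Arjona Aroca et al.~\cite{source} show that feasibility of \CM{} is NP-complete, so that version admits no approximation at all unless $\mathrm{P}=\mathrm{NP}$. They prove the other three versions strongly NP-hard, derive polynomial-time approximation schemes for \UM{} and \UU{} from Alon et al.~\cite{alon}, and bound the approximation ratio of \CU{} through bin packing. Epstein and Levin~\cite{epstein} give an asymptotic fully polynomial scheme for bins whose cost depends on their load. It covers \CU{}, with an error that includes a term $\epsilon P^*$.

For load balancing, Jansen, Klein and Verschae~\cite{jkv} reach ratio $1+\epsilon$ in time exponential in roughly $1/\epsilon$. The work closest to ours is by Chen, Tao and Verschae~\cite{ctv}. They lower the exponent to roughly $\sqrt{1/\epsilon}$ and prove this nearly optimal under the Exponential Time Hypothesis (ETH). They also obtain polynomial time when $m=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$, which amounts to additive error $O(\log^2 m)\cdot\OPT/m$. They ask for the tight running time when $m=\Theta(\epsilon^{-\theta})$ with $\theta\in(1/2,1]$.

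Buchem et al.~\cite{buchem}, and recently Jansen, Ohnesorge and Schumacher~\cite{jos}, give additive schemes for the makespan and related objectives. These permit a small error on \emph{every} machine, so for a sum of costs the error still grows with $m$.

For bin packing, Karmarkar and Karp~\cite{kk} exceed the optimal number $\overline m$ of bins by $O(\log^2\overline m)$, and Hoberg and Rothvoss~\cite{hr} improve this to $O(\log\overline m)$ using discrepancy theory. A 2026 preprint of OpenAI~\cite{openai} shows that every constant additive error is NP-hard. Doron-Arad~\cite{doronarad} obtains additive hardness even when all sizes are close to $1/3$.

Several of our steps build on known ideas. Sorting and summing by parts to cancel first-order errors appears in~\cite[Lemma 3]{ctv}, and our Lemma~\ref{lem:stab} develops that argument. Describing a machine by pairwise merges of jobs follows Berndt et al.~\cite{berndt}. Lemma~\ref{lem:mult} combines partial coloring~\cite{beck} with the exchange argument of Eisenbrand and Shmonin~\cite{es}; see also~\cite{jr}. We use the iterated rounding of Beck and Fiala~\cite{bf}. Keeping a reserve for the last step is the absorbing method~\cite{rrs}, and Lemma~\ref{lem:reserve} is a lattice analogue of choosing a maximal dissociated set. Dadush~\cite{dadush} used discrete Gaussians to find dense sublattices, which is close to what Lemma~\ref{lem:space} does.

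\subsection{Our Results}

Table~\ref{tab} summarizes the bounds. Here $\varphi(x)=f(x)/x$ is the \defn{power rate} at load $x$, and $x^*$ is the load that minimizes it.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|l|l|}
\hline
VMA subprob. & Condition & Additive error & Time & Lower bound\\
\hline\hline
$(\cdot,m)$ & none & $\delta P^*/m^*$ & $2^{\tO(1/\delta)}\poly$ & not in $2^{O(\delta^{-(1-\beta)})}\poly$\\
\hline
$(\cdot,\cdot)$ & none & $\delta P^*/m^*$ & $2^{\tO(1/\delta)}\poly$ & \\
 & VM loads $O(x^*)$ & $\delta b$ & $2^{\tO(1/\delta)}\poly$ & \\
\hline
$(C,\cdot)$ & $\varphi(2C/3)<\varphi(C)$ & $(1+\delta)b$ & $2^{\tO(1/\delta^2)}\poly$ & no error $(1-\delta)b$\\
 & $\varphi(2C/3)>\varphi(C)$ & & & no constant error\\
\hline
\end{tabular}
\medskip
\caption{Summary of bounds. The first lower bound holds for every $\beta>0$ under ETH. The other two apply to polynomial-time algorithms and assume $\mathrm{P}\ne\mathrm{NP}$. The last one relies on~\cite{doronarad}.}
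\label{tab}
\end{table}

For unbounded capacity, Theorem~\ref{thm:uncap} lowers the error achievable in polynomial time from $O(\log^2 m^*)$ PMs' worth of power to any constant fraction of one. For load balancing with $m=\Theta(\epsilon^{-\theta})$, it gives ratio $1+\epsilon$ in time $2^{\tO(\epsilon^{-(1-\theta)})}\poly$, which is polynomial for $\theta=1$. Theorem~\ref{thm:eth} shows that, under ETH, the exponent $1-\theta$ is optimal for every $\theta\in[1/2,1)$. Together they answer the question of~\cite{ctv}.

For \CU{}, Theorems~\ref{thm:lbb}, \ref{thm:lbinf} and~\ref{thm:cap} establish the threshold. The algorithm never exceeds the capacity.

Both algorithms rest on Theorem~\ref{thm:smooth}, which needs smooth costs but not convex ones, and allows several types of machines. Its proof has two parts. First, the optimal cost is Lipschitz in a weak distance between multisets of loads, so it suffices to find a good assignment of a nearby fictitious instance. Second, such an instance can be found by an integer program in which only about $1/\delta$ rows need high precision.

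\section{Preliminaries}
\label{sec:prelim}

The optimal load $x^*$ was identified in~\cite{source}. Differentiating $\varphi$ gives the following.

\medskip\noindent\textbf{Observation 1.} \emph{The rate $\varphi$ strictly decreases up to $x^*=(b/(\alpha-1))^{1/\alpha}$ and strictly increases afterwards. Hence merging two active PMs of total load at most $x^*$ saves power. Moreover, $f(x)\le xf'(x)$ for $x\ge x^*$, and $f(x)\le b+xf'(x)$ for all $x>0$.}
\medskip

If two loads are replaced by two loads that lie between them and have the same sum, no convex cost increases. If the new loads lie strictly between, the sum of $\alpha$-th powers decreases. We refer to this as \emph{balancing}.

An assignment to $m$ PMs is \defn{stable} if, for every part $A$ and every $d\in A$, the value $\ell(A)-\ell(d)$ is at most the minimum PM load. The next lemma is standard; see~\cite{alon,evendar}.

\begin{lemma}
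\label{lem:stable}
Let $\lambda=\ell(D)/m$. Any assignment can be made stable in polynomial time by balancing. In a stable assignment, every VM of load at least $\lambda$ is alone on its PM. If there is no such VM, all PM loads lie in $[\lambda/2,2\lambda]$.
\end{lemma}

\begin{proof}
Scan the VMs by non-increasing load, and move each one that violates the condition to a least loaded PM. The minimum load never decreases. A scanned VM satisfies the condition from then on, because its PM only receives a VM while it is least loaded, and that VM is no larger.

If a VM of load at least $\lambda$ shared its part $A$ with $d$, then $\ell(A)-\ell(d)\ge\lambda$ while the minimum load would be below $\lambda$. Now suppose that all VMs are smaller than $\lambda$. Stability bounds each PM load by $2\lambda$. A PM of load at least $\lambda$ holds at least two VMs, and the condition for its smallest one shows that the minimum load is at least $\lambda/2$.
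\qed
\end{proof}

A function $g:[0,\infty)\to\RR$ is \defn{smooth} if $|g'|\le1$, if $|g'(x)-g'(y)|\le|x-y|$, and if its values can be computed to any number of bits in polynomial time. Then $g(x+z)\le g(x)+g'(x)z+z^2/2$. When PM $i$ has the function $g_i$, the \defn{cost} of an assignment is $\sum_i g_i(\ell(A_i))$. For a multiset $U$ of loads, define its stop-loss function
\[
H_U(t)=\sum_{u\in U}\max\{u-t,0\},\qquad t\ge0 .
\]

\begin{lemma}
\label{lem:stab}
Consider $m$ PMs with smooth cost functions. Let $X,U,V$ be multisets of multiples of $1/Q$ in $[0,1]$, let $\eta=\max_t|H_U(t)-H_V(t)|$, and let $\zeta>0$. Any assignment of $X\cup U$ can be turned into an assignment of $X\cup V$ whose cost is larger by at most $7\eta+\zeta$. The time is polynomial in $m$, $Q$, $1/\zeta$ and the number of loads.
\end{lemma}

\begin{proof}
Pad $U$ and $V$ with zeros to a common size $N$, and sort them as $u_1\ge\dots\ge u_N$ and $v_1\ge\dots\ge v_N$. Put $\Delta_j=v_j-u_j$. We have $u_1+\dots+u_j=\min_{t\ge0}(H_U(t)+jt)$, with the minimum at $t=u_j$, and likewise for $V$. Therefore
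\begin{equation}
\label{eq:prefix}
|\Delta_1+\dots+\Delta_j|\le\eta\qquad\text{for all } j.
\end{equation}

We change the loads in $Z=\lceil2N^2/\zeta\rceil$ steps, adding $\Delta_j/Z$ to the $j$-th load in each. The current loads $s_1\ge\dots\ge s_N$ are always multiples of $1/(QZ)$. Let $\vartheta=(QZ)^{-2}$. Before each step we swap pairs of these $N$ VMs, saving at least $\vartheta/2$ each time, until no swap saves more than $\vartheta$. The cost stays within $|X|+N$ of $\sum_i g_i(0)$, so polynomially many swaps suffice.

The first step adds at most $N/Z$ to the cost. Consider a later step, and let $\mu_j$ be the derivative of the cost of the PM that holds the $j$-th VM. If $s_j=s_{j+1}$, then $u_j=u_{j+1}$ and $v_j=v_{j+1}$. Such VMs are interchangeable, and we number them so that $\mu_j\le\mu_{j+1}$.

If $z=s_j-s_{j+1}>0$ and the two VMs are on different PMs, swapping them changes the cost by at most $(\mu_{j+1}-\mu_j)z+z^2$. This quantity must be at least $-\vartheta\ge-z^2$. If they share a PM, then $\mu_j=\mu_{j+1}$. In all cases,
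\[
\mu_j-\mu_{j+1}\le2(s_j-s_{j+1}).
\]
So the positive differences $\mu_j-\mu_{j+1}$ add up to at most $2$. Since $|\mu_j|\le1$, we get $\sum_j|\mu_j-\mu_{j+1}|\le6$. Summation by parts and~\eqref{eq:prefix} give $\sum_j\mu_j\Delta_j\le7\eta$. The step therefore adds at most $7\eta/Z+N^2/(2Z^2)$ to the cost. Summing over all steps proves the lemma.
\qed
\end{proof}

We also use the following known results. Lattices need not have full rank, and the zero lattice has determinant $1$.

\begin{description}
\item[(R1)] A rational mixed integer linear program with $p$ integer variables can be solved in time $p^{O(p)}\poly$~\cite{lenstra,kannan}.
\item[(R2)] For vectors $e_1,\dots,e_s\in\RR^N$ of Euclidean norm at most $1$ and any $r\in[0,1]^s$, there is $\hat r\in\{0,1\}^s$ with $\|\sum_i(r_i-\hat r_i)e_i\|_\infty=O(\sqrt{\log 2N})$~\cite{bana98,lsv}.
\item[(R3)] (Reverse Minkowski theorem~\cite{rsd}.) If all sublattices of a lattice $\Lambda\subset\RR^N$ have determinant at least $1$, then $\sum_{u\in\Lambda}e^{-\pi t^2\|u\|^2}\le3/2$ for $t=10(\log_2 N+2)$.
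\item[(R4)] Load balancing with $m\le\epsilon^{-1/2}$ can be approximated within $1+\epsilon$ in time $(1/\epsilon)^{O(m)}+\poly$. Under ETH, for no $\beta>0$ can this ratio be achieved for all $m$ in time $2^{O(\epsilon^{-1/2+\beta})}+\poly$~\cite{ctv}.
\item[(R5)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has constant additive error for bin packing with sizes in $(1/4,1/2)$~\cite{doronarad}. This result is from a preprint, and only Theorem~\ref{thm:lbinf} uses it.
\end{description}

\section{Rounding Analysis}
\label{sec:round}

In this section we first solve approximately a class of integer programs. Then we express assignment with smooth costs as a program of that class.

\subsection{Graded Integer Programs}

A rational matrix is \defn{graded} if its rows are divided into levels $r=0,1,2,\ldots$ so that
\begin{itemize}
\item level $r$ has at most $2^{r+2}$ rows, and
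\item each column has at most four nonzero entries in level $r$, whose absolute values sum to at most $2^{2-r}$.
\end{itemize}
For a vector $e$ indexed by the rows, let $e^{(r)}$ be its restriction to level $r$, and let $\|e\|_*=\sum_r(r+1)\|e^{(r)}\|_\infty$.

\begin{theorem}
\label{thm:ip}
There is an algorithm that takes a graded matrix $A$, a rational vector $y$ and $\delta$, and runs in time $2^{\tO(1/\delta)}\poly$. If $Ax=y$ has a nonnegative integer solution, it returns a nonnegative integer $x$ with $\|Ax-y\|_*\le\delta$.
\end{theorem}

Iterated rounding reduces a fractional solution to about $1/\delta$ fractional coordinates with small error, but rounding those last ones could cost a constant. We cancel that cost by adding and removing columns of a small reserve, guessed in advance. The three lemmas below prepare this.

\subsubsection{Scaling and signatures.}
Let $k=2^\kappa$ be a power of two of order $\delta^{-1}\log^5(1/\delta)$, with a sufficiently large constant. Multiply level $r$ of the system by $(k/16)(3/2)^{\max\{0,r-\kappa\}}$, and keep the names $A$ and $y$. A residual of $\ell_\infty$-norm $E$ in the new system corresponds to $\|\cdot\|_*=O(E\kappa^2/k)$ in the old one. It is therefore enough to reach $\|Ax-y\|_\infty=O(\kappa^3)$.

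All entries now have absolute value at most $k$. For $i\ge1$, a column has $\ell_1$-norm at most $\frac14(3/4)^i$ in level $\kappa+i$. Hence, for every $j\ge0$:
\begin{quote}
$(\ast)$\quad Fewer than $2^{j+3}k$ rows have level at most $\kappa+j$, and each column has $\ell_1$-norm at most $(3/4)^j$ on the other rows.
\end{quote}
Rows of level at most $\kappa$ are \defn{heavy}, and the others are \defn{light}.

The \defn{signature} $\bar a$ of a column $a$ is obtained by deleting the levels above $6\kappa$ and rounding the remaining entries toward zero to multiples of $k^{-2}$. Reading deleted entries as zeros, $(\ast)$ gives $\|a-\bar a\|_\infty\le k^{-2}$. A signature has at most $8k^6$ coordinates, and $O(\kappa)$ of them are nonzero. So there are $2^{O(\kappa^2)}$ signatures. For each one that occurs in $A$, we fix a column as its \emph{representative}.

\subsubsection{Creating multiplicities.}
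We first show that some approximate solution uses almost all of its columns many times.

\begin{lemma}
\label{lem:mult}
For every nonnegative integer vector $x$ and every power of two $M$, there are nonnegative integer vectors $x^0,x^1$ with $\|x^0\|_1=O(Mk\kappa)$ and $\|A(x^0+Mx^1-x)\|_\infty=O(M\kappa)$.
\end{lemma}

\begin{proof}
It suffices to treat $M=2$, since we can then apply the claim repeatedly to $x^1$ and sum a geometric series. Regard $x$ as a list of columns, all initially uncolored. We color them with signs in rounds, as long as the number $s$ of uncolored columns is at least $256k\kappa$.

In a round, let $q=\lfloor s/(16\log_2s)\rfloor\ge8k$, and let $j\ge0$ be maximal with $2^{j+3}k\le q$. Mark the rows of level at most $\kappa+j$. Also mark the $q$ other rows with the largest $\ell_1$-norm on the uncolored columns, or all of them if there are fewer. By $(\ast)$, an unmarked row has $\ell_1$-norm at most
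\[
s(3/4)^j/q=O\big(\log s\cdot(k\log s/s)^{0.4}\big).
\]

Classify the $2^s$ subsets of uncolored columns by their sums in the marked rows, rounded down to multiples of $1/s$. There are at most $(2s^2k+1)^{2q}\le s^{8q}\le2^{s/2}$ classes, so one class has at least $2^{s/2}$ members. A Hamming ball of radius $s/10$ has fewer than $2^{0.47s}$ points. Hence two members $S,S'$ of that class differ in more than $s/10$ columns. Color $S\setminus S'$ positive and $S'\setminus S$ negative. The signed sum is at most $1/s$ in absolute value in a marked row, and at most the bound above in any other row.

Since $s$ falls by a constant factor per round and is at least $256k\kappa$, these errors add up to $O(\kappa)$. Let $x^0$ count the columns left uncolored, and let $x^1$ count the positive ones.
\qed
\end{proof}

\subsubsection{Choosing the reserve.}
We view a set $B$ of $p$ signatures also as a matrix with those columns, and define the lattice
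\[
\cL_B=\{(v,Bv):v\in\ZZ^B\}.
\]
A short vector of $\cL_B$ is a small change of multiplicities that has little effect on the rows. We call a sublattice $\Lambda\subseteq\cL_B$ \defn{dense} if $\det\Lambda\le4^i\det\Lambda'$ for every $i$ and every sublattice $\Lambda'\subseteq\Lambda$ of rank $\rank\Lambda-i$.

A dense $\Lambda$ contains $\rank\Lambda$ independent vectors of length at most $4p$. To see this, choose them one at a time. The projection of $\Lambda$ orthogonal to the vectors chosen so far has some rank $i$ and determinant at most $4^i$. By Minkowski's theorem it contains a nonzero vector of length at most $4\sqrt p$. Lift this vector to $\Lambda$, and subtract earlier vectors to make its Gram--Schmidt coefficients at most $1/2$ in absolute value. Its length is then at most $4p$.

\begin{lemma}
\label{lem:space}
Given $B$ with $p\le k^2$, one can compute in time $2^{O((p+1)\kappa)}$ a subspace $W_B$ such that
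\begin{itemize}
\item every dense sublattice of $\cL_B$ lies in $W_B$, and
\item every point of $W_B$ is within $\ell_\infty$-distance $O(\kappa^2)$ of $\cL_B$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p=0$ take $W_B=\{0\}$. Otherwise let $N=k^{O(1)}$ be the ambient dimension, and put
\[
K=4p^2,\quad \vartheta=(2pK)^{-2},\quad j=\lceil\log_2(4/\vartheta)\rceil,\quad T=\lceil40(\log_2N+2)\sqrt j\,\rceil .
\]
Let $\rho(u)=e^{-\pi\|u\|^2/T^2}$, extended to sets by summation, and let $F(u)=\rho(\cL_B+u)/\rho(\cL_B)$. For a lattice $\Lambda$ with dual $\Lambda^*$, Poisson summation gives
\begin{equation}
\label{eq:poisson}
\rho(\Lambda+u)=\rho(u^\perp)\,\frac{T^{\rank\Lambda}}{\det\Lambda}\sum_{\omega\in\Lambda^*}e^{-\pi T^2\|\omega\|^2}\cos(2\pi\langle\omega,u\rangle),
\end{equation}
where $u^\perp$ is the component of $u$ orthogonal to $\Lambda$.

We draw two standard consequences (cf.~\cite{bana95}). First, on $\Span\cL_B$ we have $1-F(u)=\frac12\mathbb{E}\,|e^{2\pi i\langle\omega,u\rangle}-1|^2$ for a random $\omega$. So $\sqrt{1-F}$ is subadditive there.

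Second, $F\le1$ everywhere. If the $i$-th coordinate of a point has absolute value at least $R$, moving that coordinate by $R$ toward zero multiplies $\rho$ by at least $e^{\pi R^2/T^2}$. Summing over coordinates and signs,
\begin{equation}
\label{eq:tail}
\rho\big((\cL_B+u)\setminus[-R,R]^N\big)\le2Ne^{-\pi R^2/T^2}\rho(\cL_B)\le\frac{\vartheta}{100}\,\rho(\cL_B)
\end{equation}
for a suitable integer $R=O(T\sqrt\kappa)=O(\kappa^2)$. The cube holds at most $(2R+1)^p$ points of $\cL_B+u$, since their first $p$ coordinates determine them. Summing over these points estimates $F(u)$ within $\vartheta/4$.

The algorithm lists all $u\in\cL_B$ of length at most $4p$, of which there are at most $(8p+1)^p$. It accepts $u$ if the estimate of $F(u/K)$ is at least $1-3\vartheta/4$. Let $W_B$ be the span of the accepted vectors.

Let $\Lambda$ be dense. A primitive sublattice of $\Lambda^*$ of rank $i$ has determinant $\det\Lambda'/\det\Lambda\ge4^{-i}$, where $\Lambda'$ is the part of $\Lambda$ orthogonal to it. So (R3) applies to $4\Lambda^*$. Raising the terms of the nonzero vectors to the power $j$ gives
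\[
\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{-\pi T^2\|\omega\|^2}\le2^{-j}\le\vartheta/4 .
\]
By~\eqref{eq:poisson}, shifting a coset of $\Lambda$ by a vector of $\Span\Lambda$ multiplies its mass by at least $1-\vartheta/2$. Summing over the cosets in $\cL_B$, we get $F\ge1-\vartheta/2$ on $\Span\Lambda$. Thus all vectors of $\Lambda$ of length at most $4p$ are accepted, and $\Lambda\subseteq W_B$.

Finally, take a basis $u_1,u_2,\ldots$ of $W_B$ among the accepted vectors. Each satisfies $F(u_i/K)\ge1-\vartheta$. Modulo $\cL_B$, any point of $W_B$ equals $\sum_i c_iu_i$ with $c_i\in[0,1)$. Rounding the $c_i$ down to multiples of $1/K$ moves it by at most $1$, to a point $u$ with $\sqrt{1-F(u)}\le pK\sqrt\vartheta=1/2$. By~\eqref{eq:tail}, $\cL_B+u$ meets $[-R,R]^N$. So the original point is within distance $R+1$ of $\cL_B$.
\qed
\end{proof}

A \defn{label} of a signature $\sigma$ with respect to $B$ is a vector $v\in\ZZ^B$ with $\|v\|_\infty\le2p^2+2$ such that $(v,Bv-\sigma)$ is within Euclidean distance $2$ of $W_B$.

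\begin{lemma}
\label{lem:reserve}
Every set $\Sigma$ of signatures has a subset $B$ of size $O(k\kappa)$ such that all members of $\Sigma$ have labels with respect to $B$.
\end{lemma}

\begin{proof}
Let $B\subseteq\Sigma$ be maximal with the property that every sublattice $\Lambda\subseteq\cL_B$ has $\det\Lambda\ge2^{\rank\Lambda}$. The empty set has this property. Let $B_i$ denote the rows of $B$. By $(\ast)$, the squared norms of the light rows sum to at most $p$. Hadamard's inequality gives
\[
4^p\le(\det\cL_B)^2=\det(I+BB^{\top})\le\prod_i(1+\|B_i\|^2)\le(1+pk^2)^{8k}e^p .
\]
Since $e<4$, it follows that $p=O(k\kappa)$.

For $\sigma\in B$, the corresponding unit vector is a label. Let $\sigma\in\Sigma\setminus B$. By maximality, $\cL_{B\cup\{\sigma\}}$ has a sublattice $\Gamma$ with $\det\Gamma<2^{\rank\Gamma}$. Identify $\cL_B$ with the vectors whose $\sigma$-coordinate is zero, and put $\Lambda=\Gamma\cap\cL_B$. Since $\Gamma\not\subseteq\cL_B$, we have $\Gamma=\Lambda\oplus\ZZ u$, where the $\sigma$-coordinate of $u$ is a negative integer. If $h$ is the distance from $u$ to $\Span\Lambda$, then $h\ge1$ and
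\[
h\cdot2^{\rank\Lambda}\le h\det\Lambda=\det\Gamma<2^{\rank\Lambda+1}.
\]
Hence $h<2$, so the $\sigma$-coordinate of $u$ is $-1$. Its other coordinates thus form a vector $(v,Bv-\sigma)$ with $v\in\ZZ^B$.

The same inequality gives $\det\Lambda<2^{\rank\Lambda+1}$. For a sublattice $\Lambda'\subseteq\Lambda$ of rank $\rank\Lambda-i$ with $i\ge1$, we get $\det\Lambda/\det\Lambda'<2^{i+1}\le4^i$. So $\Lambda$ is dense and lies in $W_B$, and $(v,Bv-\sigma)$ is within distance $2$ of $W_B$. Subtracting from $u$ an integer combination of the short independent vectors of $\Lambda$ makes $\|u\|\le2p^2+2$. Then $v$ is a label.
\qed
\end{proof}

\subsubsection{The algorithm.}
We can now prove the theorem.

\begin{proof}[of Theorem~\ref{thm:ip}]
Let $M$ be a power of two of order $\kappa^2$, with a sufficiently large constant.

\emph{Guessing.} Enumerate all pairs $(B,x^R)$ of the following form. The set $B$ consists of $p=O(k\kappa)$ signatures. The vector $x^R$ is a nonnegative integer vector on representatives, has $\|x^R\|_1=O(k\kappa^3)$, and is at least $M$ on each representative of $B$. There are $2^{O(k\kappa^5)}$ such pairs.

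For each pair, compute $W_B$ and search exhaustively for a label of each signature. Let $v_a$ be the label found for $\bar a$, and fix $x_a=0$ if there is none. Using (R1), look for a real vector $x\ge0$ with
\begin{equation}
\label{eq:milp}
\|A(x^R+x)-y\|_\infty\le c\,\kappa^3,\qquad \sum_a x_av_a\in\ZZ^B,
\end{equation}
where $c$ is a large constant. This program has $p$ integer variables.

Some guess makes~\eqref{eq:milp} feasible. Apply Lemma~\ref{lem:mult} to an exact solution, and Lemma~\ref{lem:reserve} to the signatures in the support of $x^1$. For each member of $B$, move $M$ copies of a column with that signature from $Mx^1$ to $x^0$. Then replace all columns of $x^0$ by their representatives and call the result $x^R$. The replacement changes each row by $O(k\kappa^3\cdot k^{-2})$. What is left of $Mx^1$ is integral and satisfies~\eqref{eq:milp}. We now round any solution of~\eqref{eq:milp}, for any guess.

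\emph{Reducing the fractional part.} Let $S$ be the set of fractional coordinates of $x$. Call a light row active if its $\ell_1$-norm on $S$ exceeds $2$. By $(\ast)$, fewer than $|S|/2$ rows are active. While $|S|\ge2(8k+p)$, there is therefore a nonzero direction supported on $S$ that preserves the heavy rows, the active rows and $\sum_a x_av_a$. Move along it until a coordinate becomes integral.

Each coordinate stays in its initial unit interval, so a light row changes by at most $2$ after it ceases to be active. We end with $x=\lfloor x\rfloor+r$, where $r$ has $O(k\kappa)$ nonzero coordinates and $\sum_a r_av_a\in\ZZ^B$.

\emph{Using the reserve.} For each $a$ in the support of $r$, write $(v_a,Bv_a-\bar a)=u_a+e_a$ with $u_a\in W_B$ and $\|e_a\|_2\le2$. By (R2), there is a $0/1$ vector $\hat r$ on that support such that $z=r-\hat r$ satisfies $\|\sum_a z_ae_a\|_\infty=O(\sqrt\kappa)$.

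By Lemma~\ref{lem:space}, the point $\sum_a z_au_a\in W_B$ is within $\ell_\infty$-distance $O(\kappa^2)$ of some $(v',Bv')\in\cL_B$. The vector $w=\sum_a z_av_a-v'$ is integral, and
\[
\Big(w,\;Bw-\sum_a z_a\bar a\Big)=\Big(\sum_a z_au_a-(v',Bv')\Big)+\sum_a z_ae_a .
\]
So the left side has $\ell_\infty$-norm at most $M$. We find a pair $(\hat r,w)$ with this property by exhaustive search.

Return $x^R+w+\lfloor x\rfloor+\hat r$, where $w$ is added on the representatives of $B$. This vector is integral, and it is nonnegative because $\|w\|_\infty\le M$. Its image under $A$ differs from $A(x^R+x)$ by at most $M+O(k\kappa^3\cdot k^{-2})$ in each row. The total residual is $O(\kappa^3)$, and the running time is $2^{O(k\kappa^5)}\poly=2^{\tO(1/\delta)}\poly$.
\qed
\end{proof}

\subsection{Smooth Costs Have an Additive Scheme}

\begin{theorem}
\label{thm:smooth}
Consider a list of $m$ PMs of $\tau$ types, where each type has a smooth cost function. Suppose that some assignment with all PM loads at most $1/2$ has cost $c$. Then, without knowing $c$, one can find an assignment of cost at most $c+\delta$ in time $2^{\tO(\tau+1/\delta)}\poly$. Its PM loads may exceed $1/2$.
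\end{theorem}

\begin{proof}
We may assume that $g_i(0)=0$. Let $\delta'=\min\{\delta/17,1/(3\tau)\}$, and let $Q=2^L$ be the least power of two with $Q\ge2(n+m)/\delta'$. Round the VM loads down to multiples of $1/Q$. This changes the cost of any assignment by at most $n/Q$. VMs rounded to zero can be placed anywhere. For $0\le h\le L$, let $I_h$ be the multiset of rounded loads in $(2^{-h-1},2^{-h}]$.

\emph{Columns.} Below, $s$ and $s'$ range over nonnegative multiples of $1/Q$. There is a \emph{machine column} for each type and each $s\le1$. There is a \emph{merge column} $(h,s,s')$ for $1\le h\le L$ and $s,s'\le2^{-h}$ with $s+s'>0$.

A nonnegative integer vector $x$ defines the following multisets. The values $s$ of its machine columns form $U_0$. The values $s$ and $s'$ of its merge columns with index $h$ form $U_h$, and their sums $s+s'$ form $S_{h-1}$. Put $S_L=\emptyset$ and
\[
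E_h=H_{U_h}-H_{S_h}-H_{I_h}.
\]
Each value $E_h(t)$ is an affine function of $x$, and it vanishes for $t\ge2^{-h}$.

\emph{Rows.} We write four kinds of equations.
\begin{enumerate}
\item For each $h$, the equation $E_h(0)=0$, in level $h$.
\item For $h\le r<L$ and each dyadic interval $[t,t']\subseteq[0,2^{-h}]$ of length $2^{-r}$, the equation $\frac12(E_h(t)+E_h(t'))-E_h(\frac{t+t'}2)=0$, in level $r$.
\item For each type, the number of machine columns equals the number of PMs. These equations are multiplied by $2^{-r_0}$ and put in level $r_0=\lceil\log_2\tau\rceil$.
\item The total cost of the machine columns equals a target $z$, in level $0$. Here each $g_i(s)$ is replaced by a multiple of $1/Q$ in $[-1,1]$ within $1/Q$ of it.
\end{enumerate}
Level $r$ has at most $1+(2^{r+1}-1)+2^r+1\le2^{r+2}$ rows. A single load contributes to an equation of the second kind only if it lies in $(t,t')$, and then by at most $2^{-r}/4$. In level $r$, a merge column thus has at most three such contributions and one entry of size at most $2^{1-r}$. A machine column has at most four entries, each of size at most $2^{-r}$. So the matrix is graded, and its size is polynomial in $Q$.

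\emph{An exact solution.} Take a PM of the promised assignment. For $h=L,\dots,1$, collect its loads in $I_h$ and the sums formed in the previous round. Pair them up, adding a zero if their number is odd, and use one merge column per pair.

If the PM has $n_h$ loads in $I_h$, the last round produces $\lceil\sum_h n_h2^{-h}\rceil$ sums. This is at most $1$, because $\sum_h n_h2^{-h}$ is at most twice the PM load. Add the machine column for the load of the PM. Over all PMs, $U_h=I_h\cup S_h$ up to zeros, so all equations hold for some $z\le c+(n+m)/Q$.

\emph{Recovering an assignment.} Run Theorem~\ref{thm:ip} with accuracy $\delta'$ for every multiple $z$ of $1/Q$ in $[-m,m]$. Keep the least $z$ for which it returns an $x$ whose residual $e$ has $\|e\|_*\le\delta'$. Since $\delta'<2^{-r_0}$, the machine counts are exact. So $U_0$, with one load per PM, is an assignment of cost at most $z+\delta'+m/Q$.

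Let $\eta_h=\max_t|E_h(t)|$, which is attained at a multiple of $1/Q$. Passing from the multiples of $2^{-r}$ to those of $2^{-r-1}$ raises the maximum of $|E_h|$ by at most $\|e^{(r)}\|_\infty$. Hence $\eta_h\le2\sum_{r\ge h}\|e^{(r)}\|_\infty$, and $\sum_h\eta_h\le2\delta'$. The equations of the first kind bound the total load of each $U_h$ by $m+1$, so all these multisets have $O(mQ)$ elements.

For $h=0,\dots,L$, suppose that we have an assignment of $I_0\cup\dots\cup I_{h-1}\cup U_h$. Replace $U_h$ by $I_h\cup S_h$, using Lemma~\ref{lem:stab} with $\zeta=\delta'/(L+1)$. Then split each sum in $S_h$ into its two summands on the same PM, which turns $S_h$ into $U_{h+1}$ at no cost. In the end we have an assignment of the rounded VMs. With the true loads restored, its cost is at most
\[
c+2(n+m)/Q+\delta'+14\delta'+\delta'\le c+\delta .
\]
\qed
\end{proof}

\section{Offline Analysis}
\label{sec:offline}

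We return to VMA, starting with the lower bounds. In all proofs about \CU{}, we scale loads and power so that $C=1$.

\subsection{Lower Bounds}

\subsubsection{Running time for unbounded capacity.}
The following bound comes from (R4) by padding. It also uses Theorem~\ref{thm:uncap}, which is proved independently below.

\begin{theorem}
\label{thm:eth}
Assume ETH, and fix $\theta\in[1/2,1)$ and $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] Load balancing with $m=\lceil\epsilon^{-\theta}\rceil$ cannot be approximated within $1+\epsilon$ in time $2^{O(\epsilon^{-(1-\theta)(1-\beta)})}\poly$.
\item[(b)] No algorithm for \UM{} achieves additive error $\delta P^*/m^*$ in time $2^{O(\delta^{-(1-\beta)})}\poly$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that such an algorithm exists. Choose $\nu\in(0,1/2)$ with $(1/2+\nu)(1-\beta)<1/2$. Consider any instance with $m_0$ PMs and accuracy $\epsilon_0$. If $m_0\le\epsilon_0^{-1/2+\nu}$, use the algorithm in (R4). If $m_0\ge\epsilon_0^{-1/2-\nu}$, use Theorem~\ref{thm:uncap}(a) with $\delta=\epsilon_0^{1/2-\nu}$.

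Otherwise, define $\epsilon$ by $\epsilon^{1-\theta}=\epsilon_0^{1/2+\nu}/2$. Then $m=\lceil\epsilon^{-\theta}\rceil\ge m_0$ and $\epsilon m\le\epsilon_0m_0$. Add $m-m_0$ PMs and as many VMs of load $\lambda=\ell(D)/m_0$. The new optimum is at most $\OPT+(m-m_0)\lambda^\alpha\le(m/m_0)\OPT$. Run the assumed algorithm and make its output stable. By Lemma~\ref{lem:stable} the added VMs are alone. Deleting them leaves a solution of value at most $\OPT+\epsilon(m/m_0)\OPT\le(1+\epsilon_0)\OPT$.

In all three cases the time is $2^{O(\epsilon_0^{-1/2+\beta'})}\poly$ for some $\beta'>0$. A product is at most the sum of the squares of its two factors, so this contradicts (R4).

(b) Take an instance of (a) with $\theta=1/2$. We may assume that $n\ge m$. Scale the loads up until $mb\le(\epsilon/3)\OPT$ and splitting any PM with two or more VMs saves power. Then $m^*=m$. With $\delta=\epsilon m/3$, the assumed algorithm yields ratio $(1+\epsilon/3)^2\le1+\epsilon$, contradicting (a).
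\qed
\end{proof}

\subsubsection{Additive error for bounded capacity.}
The first bound adapts the reduction from Partition in~\cite{source}. It holds on both sides of the threshold.

\begin{theorem}
\label{thm:lbb}
For all fixed $\alpha$, $b$, $C$ and $\delta$, it is NP-hard to approximate \CU{} with additive error $(1-\delta)b$.
\end{theorem}

\begin{proof}
Fix a rational $\epsilon\in(0,1/2)$ with $2\alpha\epsilon<\delta b$. Scale an instance of Partition to total load $2\epsilon$, and add two VMs of load $1-\epsilon$. If an even partition exists, then $P^*\le2b+2$. Otherwise every solution uses at least three PMs, and consumes at least $3b+2(1-\epsilon)^\alpha>2b+2+(1-\delta)b$.
\qed
\end{proof}

\begin{theorem}
\label{thm:lbinf}
Fix $\alpha$, $b$ and $C$ with $\varphi(2C/3)>\varphi(C)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for \CU{} has constant additive error.
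\end{theorem}

\begin{proof}
Take a bin packing instance with $n$ sizes in $(1/4,1/2)$. Every pair fits in a bin and no four items do. From $t$ disjoint feasible triples we obtain a packing with $\lceil(n-t)/2\rceil$ bins, which is optimal when $t$ has its maximum value $t^*$.

Turn each size $s$ into a VM of load $1/3+(s-1/3)/n$. This standard contraction leaves the feasible sets unchanged. Up to an additive $O(1)$, the power of any solution can now be computed as if all loads were $1/3$.

Let $\Delta=\varphi(2/3)-\varphi(1)>0$. By Observation~1 we have $x^*>2/3$, and hence $f(1/3)\ge f(2/3)/2$. A solution with $t$ triples therefore consumes at least
\[
tf(1)+\frac{n-3t}2f(2/3)-O(1)=\frac n2f(2/3)-t\Delta-O(1).
\]
Taking $t^*$ triples and pairing the rest gives $P^*\le\frac n2f(2/3)-t^*\Delta+O(1)$. So constant additive error forces $t\ge t^*-O(1)$. This yields constant additive error for bin packing, contradicting (R5).
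\qed
\end{proof}

\subsection{Upper Bounds}

\subsubsection{Upper bound for unbounded capacity.}
Here it is enough to bring the loads into a range on which $x^\alpha$ is smooth.

\begin{theorem}
\label{thm:uncap}
The following can be achieved in time $2^{\tO(1/\delta)}\poly$.
\begin{enumerate}
\item[(a)] For load balancing, additive error $\delta(\ell(D)/m)^\alpha\le\delta\,\OPT/m$.
\item[(b)] For \UM{} and \UU{}, additive error $\delta P^*/m^*$.
\item[(c)] For \UU{} with all VM loads at most $Kx^*$, where $K$ is a constant, additive error $\delta b$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $m\le n$. While some VM has at least the average PM load, give it its own PM and remove both. By Lemma~\ref{lem:stable} this preserves optimality, and it does not raise the average. If VMs remain, scale the loads so that the average is $1/4$. Stable assignments, which include an optimal one, now have all loads in $[1/8,1/2]$.

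Let $g$ equal $x^\alpha$ on that interval and follow its tangents outside. Then $g$ is convex, and a constant multiple of $g$ is smooth. Theorem~\ref{thm:smooth} gives an assignment whose $g$-cost exceeds the optimum by at most $\delta4^{-\alpha}$. Make it stable. Its $g$-cost does not increase, and now equals the sum of the $\alpha$-th powers of its loads. Undoing the scaling proves the error bound, and $m(\ell(D)/m)^\alpha\le\OPT$ by convexity.

(b) Run (a) with accuracy $\delta/2$ for every permitted number $m'\le n$ of PMs. For $m'=m^*$ the power is at most $P^*+(\delta/2)P^*/m^*$. Return the best result, comparing powers with relative precision $\delta/(8n)$.

(c) A PM of load $x\ge3Kx^*$ can be split into two parts of load at least $x/3$ each. In an optimal solution this implies $x^\alpha(1-(1/3)^\alpha-(2/3)^\alpha)\le b$. Since also $(x^*)^\alpha=O(b)$, every PM of that solution consumes $O(b)$. Now apply (b).
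\qed
\end{proof}

\subsubsection{Upper bound for $\varphi(2C/3)<\varphi(C)$.}
We show that, at the price of one idle PM, all but a constant number of the nearly full PMs hold at most two VMs. Moreover, the VMs on those PMs can be guessed.

Let $C=1$. The hypothesis implies $x^*<1$ and $3(f(1)-f(2/3))=3\varphi(1)-2\varphi(2/3)>\varphi(1)$. We can therefore fix a rational $\gamma\in(0,1/6]$ with
\begin{equation}
\label{eq:gamma}
x^*\le1-3\gamma,\qquad 3\big(f(1-\gamma)-f(2/3-\gamma)\big)>\varphi(1).
\end{equation}
Number the VMs $d_1,\dots,d_n$ by non-decreasing load. A \defn{block} is a set of consecutive VMs in this order.

\begin{lemma}
\label{lem:structure}
There is a feasible solution of power at most $P^*+b$ whose PMs fall into three groups:
\begin{enumerate}
\item[(i)] PMs with at most two VMs each, whose VMs together form $O(1/\gamma^2)$ blocks;
\item[(ii)] at most $1/\gamma$ PMs with at most $1/\gamma$ VMs each;
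\item[(iii)] PMs of load at most $1-\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an optimal solution $\pi^*$. Let $\res(d)$ be the total load of the other VMs on the PM of $d$ in $\pi^*$. If $\ell(d)<\ell(d')$ and $\res(d)<\res(d')$, then $d$ and $d'$ are on different PMs, and swapping them is a feasible balancing step that saves power. So, after permuting VMs of equal load,
\begin{equation}
\label{eq:mono}
\res(d_1)\ge\res(d_2)\ge\dots\ge\res(d_n).
\end{equation}

Call a VM \emph{tiny} if its load is below $\gamma$, and \emph{large} if it is above $1/3$. Call a PM \emph{hot} if its load exceeds $1-\gamma$. A hot PM of $\pi^*$ is \emph{exceptional} if some subset of its VMs has load in $[\gamma,1/3]$, and \emph{regular} otherwise. Since $2\gamma\le1/3$, a regular PM holds one or two large VMs, tiny VMs of total load below $\gamma$, and nothing else.

\emph{Step 1: There are at most $1/\gamma$ exceptional PMs.} Otherwise, take one such subset from each of them in turn, until the total load $T$ exceeds $2/3$. Then $T\le1$. By Observation~1, a new PM for these VMs consumes $T\varphi(T)\le T\varphi(1)$. By convexity and~\eqref{eq:gamma}, removing load $s\le1/3$ from a hot PM saves at least $3s(f(1-\gamma)-f(2/3-\gamma))>s\varphi(1)$. The total saving exceeds $T\varphi(1)$, which contradicts optimality.

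\emph{Step 2: Removing tiny VMs.} Remove all tiny VMs from the regular PMs. From each exceptional PM, remove tiny VMs one at a time until it is no longer hot or has none left. All these PMs keep a load above $1-2\gamma$. So we save at least $f'(1-2\gamma)$ per unit of load removed.

Put the removed VMs on new PMs, closing each one as soon as its load reaches $x^*$. The new loads are at most $x^*+\gamma\le1-2\gamma$. By Observation~1, the new PMs consume at most $f'(1-2\gamma)$ per unit of load, plus $b$ for the last one. The power is now at most $P^*+b$. The exceptional PMs that are still hot have no tiny VMs, and they form group (ii).

\emph{Step 3: Pairing the large VMs.} Let $G$ be the set of large VMs on the $z$ regular PMs. Add dummy VMs of load zero so that each of these PMs holds exactly two VMs. List them as $a_1,\dots,a_{2z}$, with the dummies first and $G$ in the global order. Reassign them so that $a_i$ shares a PM with $a_{2z+1-i}$. This does not increase the power, since bringing $a_1$ and $a_{2z}$ together is a balancing step, and we can continue inductively.

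Let $a_i\in G$. The $2z+1-i$ VMs of index at least $i$ had distinct partners before the reassignment. So one of them, $a_j$, had a partner of index at least $2z+1-i$. By~\eqref{eq:mono},
\[
\ell(a_{2z+1-i})\le\res(a_j)\le\res(a_i).
\]
Thus the new PM of $a_i$ is no more loaded than its PM in $\pi^*$. In particular, the solution remains feasible.

\emph{Step 4: Finding the blocks.} Call $d\in G$ \emph{critical} if its PM in $\pi^*$ has load above $1-\gamma/2$. Divide $(0,1]$ into $\lceil2/\gamma\rceil$ intervals of length at most $\gamma/2$. Among the VMs whose loads lie in one interval, select all those up to and including the last critical one, if there is one.

If a selected VM $d$ precedes the critical VM $d'$ of its interval, then~\eqref{eq:mono} gives
\[
\ell(d)+\res(d)\ge\ell(d')-\gamma/2+\res(d')>1-\gamma .
\]
So $d$ is on a hot PM of $\pi^*$. It is not tiny, because $\ell(d)>1/3-\gamma/2$. Hence $d\in G$, unless it is one of the at most $1/\gamma^2$ non-tiny VMs on exceptional PMs. The selected members of $G$ therefore form $O(1/\gamma^2)$ blocks, and they include all critical VMs.

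Each of these blocks occupies an interval of indices in $a_1,\dots,a_{2z}$, and so do the dummies. Let $J$ be the union of these index intervals. Put the pair $\{a_i,a_{2z+1-i}\}$ in group (i) if both indices lie in $J$. The indices of these pairs form the intersection of $J$ with its mirror image. This consists of $O(1/\gamma^2)$ intervals, each inside a block or among the dummies, as required.

Every other pair contains a non-critical member of $G$, so by Step~3 its load is at most $1-\gamma/2$. All remaining PMs outside group (ii) have load at most $1-\gamma$.
\qed
\end{proof}

\begin{theorem}
\label{thm:cap}
Fix $\alpha$, $b$ and $C$ with $\varphi(2C/3)<\varphi(C)$. Then \CU{} can be approximated with additive error $(1+\delta)b$ in time $2^{\tO(1/\delta^2)}\poly$.
\end{theorem}

\begin{proof}
Enumerate the blocks and the number of PMs of group (i), the contents of the PMs of group (ii), and the number $m'$ of PMs for the remaining VMs. There are $n^{O(1/\gamma^2)}$ choices. Pair the VMs of group (i) as in Step~3 above, and discard the choices that violate the capacity. It remains to assign the VMs of group (iii).

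Let $\xi=\Theta(\delta)$ be a rational number with $\xi\le\min\{\delta,x^*/2\}$. By Observation~1, we may assume that at most one PM of group (iii) has load below $\xi$. Define $g_0(x)=x^\alpha$ on $[0,1]$, except that for $\alpha<2$ and $x<\xi$ we set
\[
g_0(x)=(1-\alpha/2)\xi^\alpha+(\alpha/2)\xi^{\alpha-2}x^2 .
\]
This parabola matches $x^\alpha$ in value and slope at $\xi$, and it lies between $x^\alpha$ and $\xi^\alpha\le\delta$. Let
\[
g(x)=g_0(x)+\frac{12f(1)}{\gamma^2}\max\{x-1+\gamma/2,\,0\}^2
\]
on $[0,1]$, and continue $g$ along its tangent beyond $1$. Both $g(1)$ and $g'(1)$ are at least $3f(1)$, so $g(x)\ge3xf(1)$ for $x\ge1$. The function $g(2x)/K$ is smooth for some $K=O(1/\delta)$.

Apply Theorem~\ref{thm:smooth} to the halved loads, with this function and accuracy $\delta/K$. For the correct choice, we get an assignment to $m'$ PMs for which $m'b+\sum_i g(\ell(A_i))$ exceeds the power of group (iii) by at most $2\delta$.

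A PM of load $x\le1$ consumes at most $b+g(x)$. A PM of load $x>1$ is repacked by First Fit into at most $2x+1\le3x$ feasible PMs, which consume at most $3xf(1)\le g(x)$. The best candidate is thus feasible and has power at most $P^*+b+2\delta$. We compare the candidates with precision $\delta$. Since $b$ is fixed, rescaling $\delta$ by a constant completes the proof.
\qed
\end{proof}

\section{Discussion}
\label{sec:disc}

We comment here on how the results relate to real data centers.

\textbf{Consolidation.} The condition $\varphi(2C/3)<\varphi(C)$ can be tested with two power measurements. It is equivalent to
\[
\frac{x^*}{C}<\left(\frac{2-3(2/3)^\alpha}{\alpha-1}\right)^{1/\alpha},
\]
and the right side is about $0.814$ for $\alpha=1.5$ and $0.822$ for $\alpha=3$. Two measured servers are quoted in~\cite{source}, one with $\alpha\approx1.5$ and $x^*\approx0.76C$, the other with $\alpha\approx3$ and $x^*\approx0.9C$. They fall on opposite sides of the threshold. In particular, $x^*<C$ alone does not remove the hardness of bin packing.

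\textbf{Other power curves and mixed hardware.} Theorem~\ref{thm:smooth} applies to measured power curves that are not convex, provided that they are smooth after scaling. It also covers several server types. For a constant number of types, idle power is handled by trying all numbers of active PMs. That theorem compares with assignments of bounded load but does not itself enforce a capacity.

\textbf{Implementation.} The algorithms use exhaustive search with large constants, and the degree of the polynomial in Theorem~\ref{thm:cap} grows as the parameters approach the threshold. They mark what is possible in polynomial time and are not intended for direct deployment.

\section{Conclusions}

We have studied the power that an efficient assignment algorithm must waste, in absolute terms. With unbounded capacity it can be any fixed fraction of the average power of one PM, and for \UM{} the time needed is nearly optimal under ETH. For \CU{} with fixed parameters, and assuming $\mathrm{P}\ne\mathrm{NP}$, the infimum of the additive errors achievable in polynomial time is $b$ when $\varphi(2C/3)<\varphi(C)$ and infinite when $\varphi(2C/3)>\varphi(C)$. The case $\varphi(2C/3)=\varphi(C)$, a matching time bound for \UU{}, and VMs with several resources remain open.

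\end{document}
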